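# Near-Optimal Size and Cost for $k$-Leaf Decision Trees in Fixed Dimension, with Almost Polynomial Dependence on $k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a dimension $d$, an error $\varepsilon>0$, and any leaf cost on $[n]^d$ that is monotone under inclusion. Given $k$ and $V$ such that some axis-parallel decision tree with $k$ leaves costs at most $V$, we find a tree with at most $(1+\varepsilon)k$ leaves and cost at most $(1+\varepsilon)V$. The algorithm is deterministic and uses $(\log n)^{O(\log k)}$ operations and cost evaluations, whatever the height of the optimal tree. On $n$ points with polynomially bounded integer data, this gives time $O(n\log^d n)+k^{O(\log\log k)}$ for regression trees, explainable $k$-means and the smallest consistent classification tree. For the sum of leaf diameters and for consistent classification, we also obtain a coreset of $k^{O(\log\log k)}$ points that certifies the optimum up to the same two factors. The constants in the exponents depend on $d$ and $\varepsilon$ and are large.

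## 1 Approximate Optimal Decision Tree

### 1.1 Notation

Throughout, $d\ge1$, $n\ge4$ and $k\ge2$ are integers, $\varepsilon\in(0,1]$, and logarithms are in base 2. Pairs are added and compared coordinatewise. A scalar $x$ used in place of a pair stands for $(x,x)$. Running times count each arithmetic operation and each cost evaluation as one unit.

Let $\Sigma=[d]\times\{-,+\}$ be the set of *sides*. A *box* is a vector $B\in\{0,\dots,n\}^\Sigma$ that records how far each side has moved inward. It represents the possibly empty set

$$\{p\in[n]^d \mid B[i,-]<p[i]\le n-B[i,+]\text{ for all } i\}.$$

We write $B\cap B'$ for the coordinatewise maximum, and $B\subseteq B'$ when $B[s]\ge B'[s]$ for all $s\in\Sigma$.

For $s\in\Sigma$ and $0\le t\le n$, the box $\mathrm{rest}(B,s,t)$ is $B$ with entry $s$ raised to $t$, if it was smaller. The box $\mathrm{slab}(B,s,t)$ is $B$ with the opposite entry raised to $n-t$, if it was smaller. These two boxes partition $B$.

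### 1.2 Definitions

A *monotone cost* $c$ assigns a nonnegative real to the set represented by each box. It vanishes on the empty set and does not decrease when the set grows.

As in [1], a *tree* is either the empty tuple or a tuple $(t,i,L,R)$ with $0\le t\le n$, $i\in[d]$ and trees $L,R$. Its number of leaves is $|T|$. Put

$$\begin{aligned}
\mathrm{cost}(B,())&:=c(B),\\
\mathrm{cost}(B,(t,i,L,R))&:=\mathrm{cost}(B\cap\{p[i]\le t\},L)+\mathrm{cost}(B\cap\{p[i]>t\},R),\\
\mathrm{opt}_c(k)&:=\min\{\mathrm{cost}([n]^d,T)\mid |T|\le k\}.
\end{aligned}$$

Note that $\mathrm{cost}(B,T)$ is monotone in $B$.

A set $P$ of at most $n$ possibly labelled points in $\mathbb R^d$ is placed in $[n]^d$ by ranking each coordinate. A loss on subsets of $P$ then defines $c(B)=\mathrm{loss}(P\cap B)$, and we write $\mathrm{opt}(P,k)$. The following losses are monotone:

1. *inconsistency*: 1 if two labels differ, and 0 otherwise;
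2. *misclassification*: the number of points outside a majority class;
3. *regression*: the sum of squared deviations of the labels from their mean;
4. *explainable $k$-means*: the sum of squared distances of the points from their mean;
5. *diameter*: the largest distance between two points.

### 1.3 Results

In Theorems 1 and 3, $C=2^{O(d^2/\varepsilon)}$.

**Theorem 1.** *There is a deterministic algorithm that receives $k$, $\varepsilon$, a real $V>0$ and an oracle for a monotone cost $c$ on $[n]^d$, and runs in time $(\log n)^{C\log k}=k^{C\log\log n}$. It either correctly reports that $\mathrm{opt}_c(k)>V$, or returns a tree $T$ with*

$$|T|\le(1+\varepsilon)k\qquad\text{and}\qquad \mathrm{cost}([n]^d,T)\le(1+\varepsilon)V.$$

**Theorem 2.** *Fix $d$ and $\varepsilon$, and let $k\ge4$. Let $P$ consist of $n$ points whose coordinates and labels are integers of absolute value $n^{O(1)}$. Take any of the losses 1–4, with a bounded number of classes for loss 2. A tree with at most $(1+\varepsilon)k$ leaves and cost at most $(1+\varepsilon)\,\mathrm{opt}(P,k)$ can be computed in time*

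$$O(n\log^d n)+k^{O(\log\log k)}.$$

*If the smallest tree consistent with $P$ has $k$ leaves, then a consistent tree with at most $(1+\varepsilon)k$ leaves can be found within this bound without knowing $k$.*

The time is near-linear for all $k\le n^{\delta/\log\log n}$, where $\delta=\delta(d,\varepsilon)>0$.

**Theorem 3.** *Let $k\ge4$.*

*(a) For every monotone cost $c$ there are at most $k^{C\log\log k}$ boxes such that every monotone cost $c'$ that agrees with $c$ on them satisfies $\mathrm{opt}_{c'}(k)\ge \mathrm{opt}_c((1+\varepsilon)k)/(1+\varepsilon)$.*

*(b) For the diameter loss or the inconsistency loss, every finite $P\subset\mathbb R^d$ has a subset $P'$ of at most $2k^{C\log\log k}$ points with*

$$\frac{\mathrm{opt}(P,(1+\varepsilon)k)}{1+\varepsilon}\le\mathrm{opt}(P',k)\le\mathrm{opt}(P,k).$$

Part (b) contains a Helly-type statement. If every subset of at most $2k^{C\log\log k}$ examples has a consistent tree with $k$ leaves, then the whole data set has one with at most $(1+\varepsilon)k$ leaves.

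We do not obtain a polynomial dependence on $k$. When $k$ is a fixed power of $n$, exact dynamic programming remains asymptotically faster. The value of $C$ also rules out practical use of the algorithm as written.

### 1.4 Earlier Work

The draft [1] seeks coresets and approximations for optimal trees of height $h$. For the diameter loss, it keeps the thresholds at which the optimum of one side grows by a factor $1+\varepsilon$, and recurses once per level. It calls the exact optimum as a subroutine. It also treats trees on a prescribed grid, and argues that no proper subset preserves the cost of every tree. Jubran et al. [7] do preserve every tree, but only for signals, where every grid cell carries a label.

For arbitrary data with $d\ge2$, the algorithms we know with multiplicative guarantees, and the fast methods related to them, have one of three drawbacks.

- **A large power of $n$.** Exact dynamic programming takes time $O(n^{2d+1}d)$ for the smallest consistent tree [8]. See [3, 10] for arrays. Under ETH, no exact algorithm runs in time $f(d)n^{o(d/\log d)}$ [8].
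- **Exponential dependence on $k$.** Kobourov et al. [8], improving on Ordyniak and Szeider [11], find a smallest consistent tree in time $O((k^3d)^k n^{1+o(1)})$.
- **Many extra leaves.** The faster dynamic programs of [10] lose a constant factor in the number of tiles. Near-linear dyadic methods [4, 5] lose a polylogarithmic factor. For example, [5] outputs $O(k\log^{d+1}n)$ pieces.

For $d=1$, Guha, Koudas and Shim [6] approximate monotone costs with exactly $k$ intervals.

We borrow geometrically spaced budgets from [1, 6], bisection on a threshold from [8, 11], heavy paths from [12], and the shifting argument from [2]. The schedule in Algorithm 2.2 resembles the restart sequence of [9]. The main new ingredients are Lemma 2 and the charging of its cost to widths in Lemmas 5–7. Together they let a recursion of depth $O(\log k)$ compete with trees of height up to $k-1$.

## 2 Grid For Arbitrary Trees

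### 2.1 Definitions

Scale $c$ so that $V=k$. Let $K$ be the power of two with $2k\le K<4k$, and set

$$q=\log K,\quad \eta=\frac{\varepsilon}{16q},\quad \rho=\left\lceil\frac{2^{14}d^2}{\varepsilon}\right\rceil,\quad \Lambda=\rho2^\rho,\quad \beta=4d,$$

$$H(\mu)=\Lambda\big(\beta+(\beta+1)\log\mu\big).$$

Let $\mathcal B$ be the set of pairs whose entries come from the sequence $\eta,\eta(1+\eta),\eta(1+\eta)^2,\dots$, stopped at its first term that is at least $2K$. Then $|\mathcal B|=(q/\varepsilon)^{O(1)}$.

The *price* of a tree $T$ on a box $B$ is the pair $(|T|,\mathrm{cost}(B,T))$. Its *mass* is the sum of the two entries. Thus a leaf with box $E$ has mass $1+c(E)\ge1$.

A *grid* is a set $G\subseteq\{0,\dots,n\}$ closed under $t\mapsto n-t$. A *$G$-tree* has all its thresholds in $G$. The test $\mathrm{Fits}(B,G,b)$ asks whether some $G$-tree has price at most $b$ on $B$. For $b\le4K$ it takes time $(|G|+K)^{O(d)}$. We tabulate the least cost for each number of leaves and each box $B\cap E$ with the entries of $E$ in $G\cup\{0\}$. The table also yields the tree.

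A *step* is a triple $(s,t,U)$, where $U$ is a tree. Taken from a box $B$, it leads to $\mathrm{rest}(B,s,t)$. Its price and mass are those of $U$ on $\mathrm{slab}(B,s,t)$.

Given a grid $G$, write $B\xrightarrow{b}E$ if a sequence of steps, with thresholds in $G$ and with $G$-trees, leads from $B$ to a box contained in $E$ at total price at most $b$. Monotonicity gives three rules.

- **(P1)** If $B\xrightarrow{b}E$ and $B'\subseteq B$, then $B'\xrightarrow{b}B'\cap E$.
- **(P2)** If $B\xrightarrow{b}E$ and $E\xrightarrow{b'}E'$, then $B\xrightarrow{b+b'}E'$.
- **(P3)** If $B\xrightarrow{b}E$, then some $G$-tree has price at most $b+(1,c(E))$ on $B$.

A sequence of steps from $B$, with arbitrary thresholds and trees, is *$\tau$-light* if each step has mass at most $2\tau$ and the total mass is less than $8q^2\rho\tau$. It remains $\tau$-light when taken from a smaller box.

### 2.2 Algorithm Overview

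We build a small grid that supports a good tree, and then run Fits on it. The grid is collected by a recursion that moves from a box to smaller boxes in two ways.

A *push* moves one side inward as far as a given budget allows. It simulates one cut of the optimal tree, so pushes alone would need one level of recursion per level of that tree.

A *jump* moves to one of polylogarithmically many *targets*. Wherever a $\tau$-light sequence ends, some target can be reached from there at price $O(d\tau)$. One branch of the recursion therefore finds the thresholds within a long run of cuts. Another branch continues from the target, having spent only one level on the whole run. The final call of Fits joins the pieces.

### 2.3 Pseudo-Code

In Push, $G$ is the local variable of the call of Grid on whose behalf Push is running. The sequence $\sigma_0$ is empty, and $\sigma_a$ is the concatenation $\sigma_{a-1},a,\sigma_{a-1}$.

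**Algorithm 2.1:** Push$(B,s,b,h)$

```
comment: t = B[s] passes, with G_t = ∅, and t = n+1 fails.
         To test a value t in between, set G_t ← Grid(slab(B,s,t), h).
         It passes if Fits(slab(B,s,t), G_t, b) is true.
find by bisection a value t that passes while t+1 fails
G ← G ∪ G_t ∪ {t, n−t}
return rest(B,s,t)
```

**Algorithm 2.2:** Guide$(B,F,\tau)$

```
comment: F ⊆ Σ is the set of sides that may move.
N ← ⌈log(8q²ρτ)⌉,  D ← B,  load ← 0
for each term a of σ_N, in order
    μ ← min(2^a, 2τ)
    for each s ∈ F
        D ← Push(D, s, (2μ,2μ), H(μ)),  load ← load + 2μ
        if load ≥ 4τ then record D and set load ← 0
record D
return the recorded boxes, in order
```

**Algorithm 2.3:** Targets$(B,F,\tau)$

```
if F = ∅ then return {B}
return the union of Targets(D, F∖{s}, τ) over D ∈ Guide(B,F,τ), s ∈ F
```

**Algorithm 2.4:** Grid$(B,h)$

```
G ← ∅,  Y ← ∅
if h = 0 then return G
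for each s ∈ Σ and b ∈ 𝓑
    Y ← Y ∪ {Push(B, s, b, h−1)}
for each τ ∈ {1,2,4,…,K} with H(2τ) ≤ h−1
    Y ← Y ∪ Targets(B, Σ, τ)
for each D ∈ Y
    G ← G ∪ Grid(D, h−1)
return G
```

Passing need not be monotone in $t$. Bisection only keeps a passing lower end and a failing upper end. The analysis below covers **every** run in which each push selects some $t$ that passes while $t+1$ fails, however $t$ was found. In such a run, the box $D$ returned by Push$(B,s,b,h)$ has two properties.

- **(P4)** $B\xrightarrow{b}D$.
- **(P5)** If $t^*\le n$ and no test of a value in $(B[s],t^*]$ can fail, then $D\subseteq\mathrm{rest}(B,s,t^*)$.

### 2.4 Analysis

Call a power of two $\mu$ *safe* if $\mathrm{Fits}(A,\mathrm{Grid}(A,H(\mu)),2\mu)$ is true in every run, for every box $A$ on which some tree has mass at most $\mu$.

**Lemma 1.** *Suppose that all powers of two up to $2\tau$ are safe. If a $\tau$-light sequence with sides in $F$ leads from $B$ to $E$, then the last box of* Guide$(B,F,\tau)$ *is contained in $E$.*

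*Proof.* We prove the following by induction on $a$. Let steps with sides in $F$, each of mass at most $2\tau$ and of total mass less than $2^a$, lead from $B'$ to $E'$. If the current box $D$ of the guide lies in $B'$, then it lies in $E'$ after the guide processes a copy of $\sigma_a$. The lemma is the case $a=N$.

Pushes only shrink $D$, so the claim holds for an empty sequence. This covers $a=0$, since every step has mass at least 1.

Otherwise, let $(s,t,U)$ be the first step at which the running mass reaches half of the total, and let $B''$ be the box it starts from. The steps before it have total mass less than $2^{a-1}$, and so do the steps after it. By induction, the first copy of $\sigma_{a-1}$ brings $D$ inside $B''$.

The step $(s,t,U)$ has mass at most $\mu=\min(2^a,2\tau)$. Consider the push of side $s$ made for the middle term $a$. For every $t'\le t$ we have $\mathrm{slab}(D,s,t')\subseteq\mathrm{slab}(B'',s,t)$, so $U$ has mass at most $\mu$ on that slab. As $\mu$ is safe, (P5) brings $D$ inside $\mathrm{rest}(B'',s,t)$. The second copy of $\sigma_{a-1}$ handles the remaining steps. $\square$

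The guide may spend far more than the sequence that it overtakes. The next lemma pays only for the short portion in which it first overtakes on some side. That side is then frozen, and a new guide starts.

**Lemma 2.** *Suppose that all powers of two up to $2\tau$ are safe. If a $\tau$-light sequence leads from $B$ to $E$, then some $D\in$* Targets$(B,\Sigma,\tau)$ *satisfies $D\subseteq E$ and $E\xrightarrow{16d\tau}D$.*

*Proof.* We prove the following by induction on $|F|$. If $D_0\subseteq B$ and $D_0[s]\ge E[s]$ for all $s\notin F$, then some $D\in\mathrm{Targets}(D_0,F,\tau)$ satisfies

$$D\subseteq E\qquad\text{and}\qquad E\cap D_0\xrightarrow{8|F|\tau}D.$$

The lemma is the case $D_0=B$, $F=\Sigma$. For $F=\emptyset$ take $D=D_0$.

Let $F\neq\emptyset$, and let $D_1,\dots,D_m$ be the boxes of Guide$(D_0,F,\tau)$. Each push adds at most $4\tau$ to the load. Hence (P4) and (P2) give $D_{g-1}\xrightarrow{8\tau}D_g$ for every $g$.

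Taken from $D_0$, the given sequence leads to $E\cap D_0$. Its steps on sides outside $F$ do not change the box, so they may be deleted. Lemma 1 gives $D_m\subseteq E$. Hence there is a least $g\ge1$ such that $D_g[s]\ge E[s]$ for some $s\in F$. Fix such an $s$.

We claim that $E\cap D_0\subseteq D_{g-1}$. This is clear for $g=1$. For $g>1$, the entries of $D_{g-1}$ on $F$ are smaller than those of $E$ by the choice of $g$, and its other entries equal those of $D_0$.

By (P1), $E\cap D_0\xrightarrow{8\tau}E\cap D_g$. Apply the induction hypothesis to $D_g$ and $F\setminus\{s\}$, and finish with (P2). $\square$

We now attach weights to a tree $T$ of mass $M\le K$ on a box $A$.

Its *width* $w_i(T)$ is the maximum, over $y\in[n]$, of the total mass of the leaves that contain a point with $i$-th coordinate $y$.

Its *spine* starts at the root and always enters a child of larger mass, with ties broken arbitrarily. The spine is a sequence of steps $(s_a,t_a,T_a)$, $a=1,\dots,p$, through boxes $A=A_0\supseteq\dots\supseteq A_p$, where $A_p$ is the box of a leaf. We regard the *hanging tree* $T_a$ as a tree on $\mathrm{slab}(A_{a-1},s_a,t_a)$. Its mass $m_a$ is at most $M/2$.

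Let $u_a$ be the width of $T_a$ in the axis of $s_a$. For each axis used by the spine, mark as *special* one index of that axis with the largest $u_a$. Define recursively

$$\omega_a=1+\frac{m_a}{q}+\frac{\Omega(T_a)}2+\begin{cases}0&a\text{ special}\\u_a&\text{otherwise,}\end{cases}$$

$$\Omega(T)=1+\sum_a\omega_a,\qquad \Phi(T)=\Omega(T)+\sum_a\Phi(T_a).$$

Lemma 6 in Appendix A shows that $\Omega(T)\le\Phi(T)\le8dM$. With $\kappa=160d/\rho$, let

$$h(T)=\Lambda\big(\log\Omega(T)+\beta\log M\big),\qquad x(T)=(1+2\eta)^{\log M}\big(M+\kappa\Phi(T)\big)-M.$$

Since $\log(8d)\le\beta$, $\kappa\Phi(T)\le\varepsilon M/8$ and $(1+2\eta)^q\le e^{\varepsilon/8}$, we have

$$h(T)\le H(M),\qquad 0\le x(T)\le\varepsilon M/2.\tag{1}$$

**Lemma 3.** *Let $T$ have price $\pi$ and mass $M\le K$ on $A$. Let $B\subseteq A$, let $h\ge h(T)$ be an integer, and let $G=\mathrm{Grid}(B,h)$. Then some $G$-tree has price at most $\pi+x(T)$ on $B$.*

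*Proof.* We use induction on $\lfloor\log M\rfloor$. If $T$ is a leaf, use $T$ itself. Otherwise $M\ge2$, and the lemma holds for all trees of mass at most $M/2$. By (1), every power of two up to $M/2$ is therefore safe.

*Budgets.* Let $\pi_a$ be the price of $T_a$, and put $x_a=x(T_a)$. The entries of $\pi_a+x_a$ are at most $m_a+x_a\le2K$. Rounding them up, and using $m_a\ge1$, gives $b_a\in\mathcal B$ with

$$\pi_a+x_a\le b_a\le\pi_a+x_a+2\eta(m_a+x_a).\tag{2}$$

*Blocks.* Apply Lemma 7 to the weights $\omega_a$, with $\Omega=\Omega(T)$. It groups consecutive indices into nested *blocks*, each with a *scale* $\tau\le\Omega(T)/(64d)\le M/8$. An *item* is an index or a block. For an item $e$, let $b(e)$ be the sum of $b_a$ over its indices, plus $16d$ times the sum of the scales of all blocks within $e$, counting $e$ itself if it is a block.

Put $h_0=\Lambda\beta(\log M-1)$. The *demand* of an index $a$ is $h_0+\Lambda(\log\omega_a+2)$. The demand of a block of scale $\tau$ is $h_0+\Lambda(\log\tau+3)$.

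*Claim.* Let an item $e$ cover the indices $a,\dots,a'$. Let $B'\subseteq A_{a-1}$, and let $h'$ be an integer at least the demand of $e$. Then the set $Y$ of Grid$(B',h')$ contains a box $D\subseteq A_{a'}$ with $B'\xrightarrow{b(e)}D$, relative to the grid returned by this call.

We prove the claim by induction on the nesting.

Suppose first that $e$ is an index $a$. As $\Omega(T_a)\le2\omega_a$ and $m_a\le M/2$,

$$h(T_a)\le h_0+\Lambda(\log\omega_a+1)\le h'-1.$$

For $t\le t_a$, the box $\mathrm{slab}(B',s_a,t)$ lies in the box of $T_a$. By the lemma for $T_a$ and by (2), no such $t$ can fail in Push$(B',s_a,b_a,h'-1)$. Properties (P4) and (P5) give the claim.

Now let $e$ be a block of scale $\tau$. It consists of items $e_1,\dots,e_\ell$ with $\ell\le\Lambda$. Each is an index of weight at most $\tau$ or a block of scale $\tau/2^\rho$. So each has demand at most $h_0+\Lambda(\log\tau+2)\le h'-\Lambda$.

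Apply the claim to $e_1$ in the call Grid$(B',h')$, obtaining $D_1\in Y$. Apply it to $e_2$ in the subcall Grid$(D_1,h'-1)$, and continue in this way. The grids of all these subcalls are contained in the grid of the first call. By (P2) and (P1),

$$B'\xrightarrow{\,b(e_1)+\dots+b(e_\ell)\,}E,\qquad\text{where }E=B'\cap A_{a'}.\tag{3}$$

Every index $j$ of the block is non-special, so $u_j\le\omega_j\le\tau$. The block has weight at most $2q\rho\tau$, and $m_j\le q\omega_j$, so its hanging trees have total mass at most $2q^2\rho\tau$. Lemma 5 replaces their steps by steps of mass at most $2\tau$ and total mass at most $6q^2\rho\tau$. This is a $\tau$-light sequence from $A_{a-1}$ to $A_{a'}$, and hence also one from $B'$ to $E$.

Since $2\tau\le M/4$, all powers of two up to $2\tau$ are safe, and

$$H(2\tau)\le h_0+\Lambda(\log\tau+1)\le h'-1.$$

So $Y$ contains Targets$(B',\Sigma,\tau)$. Lemma 2 gives $D\in Y$ with $D\subseteq E$ and $E\xrightarrow{16d\tau}D$. Together with (3), this proves the claim.

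*The whole spine.* By Lemma 7, the sequence $1,\dots,p$ consists of at most $\Lambda$ items, and the scales of all blocks sum to at most $10\,\Omega(T)/\rho$. As $\beta\ge4$, each item has demand at most $h_0+\Lambda(\log\Omega(T)+3)\le h-\Lambda$. Chaining the claim as in (3) gives

$$B\xrightarrow{\ \sum_ab_a+\kappa\Omega(T)\ }A_p.$$

By (P3) and (2), some $G$-tree has price at most $\pi+x'$ on $B$, where

$$x'=\sum_a\big(x_a+2\eta(m_a+x_a)\big)+\kappa\Omega(T).$$

Finally, $\log m_a\le\log M-1$ gives

$$\begin{aligned}
M+x'&=\Big(M-\sum_am_a\Big)+(1+2\eta)\sum_a(m_a+x_a)+\kappa\Omega(T)\\
&\le(1+2\eta)^{\log M}\Big(M+\kappa\sum_a\Phi(T_a)+\kappa\Omega(T)\Big)=M+x(T).\qquad\square
\end{aligned}$$

### 2.5 Algorithm Guarantees

**Lemma 4.** *Suppose that each push tests at most $\lambda\ge1$ values. For some $Z=\lambda(dq\rho)^{O(d)}$, a run of* Grid$(B,h)$ *involves at most $Z^h$ calls of Grid and Push, counting itself. For $h=H(K)$, the run and a subsequent call of Fits take time $Z^{O(dH(K))}$.*

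*Proof.* We use induction on $h$, the case $h=0$ being trivial. A push with depth parameter $h'<h$ accounts for at most $2\lambda Z^{h'}$ calls.

Consider one guide, and put $\Gamma=2dN2^N/\tau$. Since $2^N<16q^2\rho\tau$ and $\tau\le2^q$, we have $\Gamma=(dq\rho)^{O(1)}$.

The term $a$ occurs $2^{N-a}$ times in $\sigma_N$. Its pushes have depth parameter $H(\mu)\le h-1-\log(2\tau/\mu)$. As $Z\ge2$ and $\mu\le2^a$, each of them accounts for at most $\lambda Z^{h-1}2^a/\tau$ calls. The whole guide thus accounts for at most $\Gamma\lambda Z^{h-1}$ calls. Its total load is at most $4dN2^N$, so it records at most $\Gamma/2+1\le\Gamma$ boxes.

Targets has recursion depth $2d$. It therefore runs $(dq\rho)^{O(d)}$ guides and returns $(dq\rho)^{O(d)}$ boxes. There are at most $q+1$ values of $\tau$, and $|\mathcal B|=(q\rho)^{O(1)}$. The total is $\lambda(dq\rho)^{O(d)}Z^{h-1}$ calls, which is at most $Z^h$ for a suitable $Z$.

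Each push contributes at most two new thresholds of its own, so every grid has at most $2Z^h$ elements. The time bound follows from the bound for Fits. $\square$

*Proof of Theorem 1.* We may assume $k\le n^d$, since empty leaves can be removed. Compute $G=\mathrm{Grid}([n]^d,H(K))$ and run $\mathrm{Fits}([n]^d,G,(1+\varepsilon)k)$. Return the tree if there is one, and otherwise report that $\mathrm{opt}_c(k)>V$.

If $\mathrm{opt}_c(k)\le V=k$, then an optimal tree has price at most $(k,k)$ and mass at most $2k\le K$. By Lemma 3 and (1), the test succeeds.

For the running time, we have $\lambda=O(\log n)$, $q=O(d\log n)$ and $H(K)=2^{O(d^2/\varepsilon)}\log k$. Hence $\log Z=O(d\log(d\rho))\cdot\log\log n$, and Lemma 4 gives the bound. $\square$

*Proof of Theorem 2.* Each of the four losses is determined by counts, sums, sums of squares, or the smallest and largest label. A range tree, built in time $O(n\log^dn)$, therefore evaluates $c$ in time $O(\log^dn)$. Every nonzero tree cost lies between $1/2$ and $n^{O(1)}$.

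Run Theorem 1 with error $\varepsilon/3$ and $V=\frac14(1+\varepsilon/3)^j$ for $j=0,1,\dots$, until a tree is returned. If $j=0$, its cost is below $1/2$ and hence zero. Otherwise the previous run showed that $\mathrm{opt}(P,k)>V/(1+\varepsilon/3)$. The cost is then at most $(1+\varepsilon/3)^2\,\mathrm{opt}(P,k)\le(1+\varepsilon)\,\mathrm{opt}(P,k)$. For the smallest consistent tree, keep $V=1/4$ and try $2,3,\dots$ leaves in turn.

After preprocessing, the time is $O(k^{C'\log\log n})$ for some $C'=C'(d,\varepsilon)$. If $C'\log k\log\log n\le\log n$, this is $O(n)$. Otherwise $\log k>\log n/(C'\log\log n)$, so $\log\log n=O(\log\log k)$ and the time is $k^{O(\log\log k)}$. $\square$

## 3 Coreset For Trees With $k$ Leaves

In Lemma 4, the dependence on $n$ comes only from bisection. Once a bisection has finished, two of its tests suffice to justify its answer.

*Proof of Theorem 3.* (a) Put $V=\mathrm{opt}_c((1+\varepsilon)k)/(1+\varepsilon)$. We may assume $V>0$. Run the algorithm of Theorem 1 with this $V$ and error $\varepsilon/2$. It cannot return a tree, because that tree would cost less than $\mathrm{opt}_c((1+\varepsilon)k)$. So its final test fails.

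In every push, discard all tests except those of the selected $t$ and of $t+1$, and do the same recursively inside the retained tests. Discarded tests contribute nothing to any retained grid. What remains is a run of the kind covered by Section 2.4, with $\lambda=2$. Since $q\le\log k+2$, Lemma 4 shows that it evaluates $c$ on at most $k^{C\log\log k}$ boxes.

If $c'$ agrees with $c$ on these boxes, then the same run is valid for $c'$, and its final test still fails. Lemma 3 and (1), applied to $c'$, give $\mathrm{opt}_{c'}(k)>V$.

(b) Apply (a) to $c(B)=\mathrm{loss}(P\cap B)$. For each of the resulting boxes $B$, put into $P'$ at most two points of $P\cap B$ that attain its loss: a farthest pair, or two points with different labels. By monotonicity, $c'(B)=\mathrm{loss}(P'\cap B)$ agrees with $c$ on these boxes. This gives the first inequality. The second holds because $P'\subseteq P$. $\square$

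## A Utilities

**Lemma 5.** *Let $\tau\ge1$, and let $(s,t,U)$ be a step of mass $m$ from $B$. Suppose that $U$, on its slab, has width at most $\tau$ in the axis of $s$. Then some sequence of steps leads from $B$ to $\mathrm{rest}(B,s,t)$, with each step of mass at most $2\tau$ and total mass at most $3m$.*

*Proof.* If $m\le2\tau$, keep the step. If $t\le B[s]$, use no steps. Otherwise assume by symmetry that $s=(i,-)$. A nonempty leaf of $U$ *ends at* the largest $i$-th coordinate of its points.

Start from $y_0=B[s]$. Let $y_j$ be the least $y\in(y_{j-1},t]$ such that the leaves ending in $(y_{j-1},y]$ have total mass at least $\tau$. If there is no such $y$, let $y_j=t$. Stop on reaching $t$. This produces at most $m/\tau+1\le3m/(2\tau)$ slices $(y_{j-1},y_j]$.

A leaf that meets slice $j$ either ends strictly between $y_{j-1}$ and $y_j$, or contains a point with $i$-th coordinate $y_j$. Each kind has total mass at most $\tau$. Prune $U$ to the leaves that meet the slice, or use a single leaf if the slice is empty. The resulting tree $U_j$ has mass at most $2\tau$ on the slice. The steps $(s,y_j,U_j)$ are as required. $\square$

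**Lemma 6.** *A tree $T$ of mass $M\le K$ satisfies $\Phi(T)\le8dM$.*

*Proof.* Fix an axis $i$, and let $I$ be the set of non-special spine indices that cut axis $i$. Define

$$W_i(T)=\sum_{a\in I}w_i(T_a)+\sum_aW_i(T_a).$$

We show by induction that $W_i(T)+w_i(T)\le M$.

The hanging trees that are cut off in axis $i$ occupy disjoint ranges of the $i$-th coordinate. A hyperplane $p[i]=y$ therefore meets at most one of them, and the special one is the widest. Writing $z$ for the mass of the leaf at the end of the spine, we get

$$w_i(T)\le z+\sum_{a\notin I}w_i(T_a).$$

Hence

$$W_i(T)+w_i(T)\le z+\sum_a\big(W_i(T_a)+w_i(T_a)\big)\le z+\sum_am_a=M.$$

Now let $\mathcal F$ consist of $T$, its hanging trees, their hanging trees, and so on. Then $\Phi(T)=\sum_{U\in\mathcal F}\Omega(U)$. The spines of these trees end at distinct leaves, so $|\mathcal F|\le M$. We bound the four kinds of terms in this sum.

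- The constant terms contribute at most $2M$.
- Each leaf lies in at most $\log M\le q$ members of $\mathcal F\setminus\{T\}$, so the terms $m_a/q$ contribute at most $M$.
- The terms $\Omega(T_a)/2$ contribute at most $\Phi(T)/2$.
- The widths contribute $\sum_iW_i(T)\le dM$.

Thus $\Phi(T)\le2(d+3)M\le8dM$. $\square$

**Lemma 7.** *Let $\omega_1,\dots,\omega_p\ge1$ have sum at most $\Omega\le8dK$, and let at most $d$ indices be special. The indices can be grouped into nested blocks of consecutive indices, each with a scale that is a power of two in $[1,\Omega/(64d)]$, so that:*

1. *a block of scale $\tau$ has total weight at most $2q\rho\tau$, and consists of at most $\Lambda$ items, each a block of scale $\tau/2^\rho$ or a non-special index of weight at most $\tau$;*
2. *the sum $X$ of the scales of all blocks is at most $10\,\Omega/\rho$;*
3. *the whole sequence consists of at most $\Lambda$ outermost items.*

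*Proof.* Put $\nu(\tau)=1+d+|\{a\mid\omega_a>\tau\}|$. Summing over all powers of two $\tau\in[1,\Omega/(64d)]$,

$$\sum_\tau\tau\,\nu(\tau)\le\frac{2(1+d)\Omega}{64d}+2\Omega\le3\Omega.$$

So for some $r\in\{0,\dots,\rho-1\}$, the terms with $\log\tau\equiv r\pmod\rho$ sum to at most $3\Omega/\rho$. Let $\tau_j=2^{r+(j-1)\rho}$. Let $J$ be the number of $j\ge1$ with $\tau_j\le\Omega/(64d)$, so that $0\le J\le q$.

Begin with the list of all indices and perform rounds $j=1,\dots,J$. In round $j$, an item of the list is *eligible* if it is a block from round $j-1$ or a non-special index of weight at most $\tau_j$. Scan each maximal stretch of eligible items from left to right, collecting them into blocks of scale $\tau_j$. Close the current block as soon as it has $\Lambda$ items, or its weight reaches $q\rho\tau_j$, or the stretch ends. The new blocks replace their items in the list.

By induction on $j$, an eligible item weighs at most $\max(\tau_j,2q\rho\tau_{j-1})\le q\rho\tau_j$. A new block thus weighs at most $2q\rho\tau_j$, which proves part 1.

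Define the *value* of an index to be its weight, and the value of a block to be its scale. All values sum to at most $\Omega+X$. After round $j-1$, every item of the list other than a special index has value at least $\tau_j/2^\rho$. For $j=1$ this holds because all weights are at least 1.

We split $X$ according to why each block was closed.

- Round $j$ has at most $\nu(\tau_j)$ stretches, so the blocks closed at the end of a stretch contribute at most $3\Omega/\rho$.
- The blocks closed by weight contribute at most $\Omega/(q\rho)$ per round, and at most $\Omega/\rho$ in total.
- A block with $\Lambda=\rho2^\rho$ items has scale at most $1/\rho$ times the total value of those items. Each item belongs directly to at most one block, so these blocks contribute at most $(\Omega+X)/\rho$.

Hence $X\le(5\Omega+X)/\rho$, which proves part 2.

In the final list, every item other than a special index has value at least $\tau_{J+1}/2^\rho>\Omega/(64d\,2^\rho)$. The values sum to at most $\Omega+X\le2\Omega$. The list therefore has at most $d+128d\,2^\rho\le\Lambda$ items, which proves part 3. $\square$

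## References

[1] *Coreset for Optimal Decision Tree.* Draft manuscript.

[2] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* 41, 1994.

[3] S. Chatterjee and S. Goswami. Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees. arXiv:1911.11562.

[4] I. Diakonikolas, J. Li and L. Schmidt. Fast and sample near-optimal algorithms for learning multidimensional histograms. COLT 2018.

[5] I. Diakonikolas, J. Li and A. Voloshinov. Efficient algorithms for multidimensional segmented regression. arXiv:2003.11086.

[6] S. Guha, N. Koudas and K. Shim. Data-streams and histograms. STOC 2001.

[7] I. Jubran, E. Sanches, I. Newman and D. Feldman. Coresets for decision trees of signals. NeurIPS 2021.

[8] S. G. Kobourov, M. Löffler, F. Montecchiani, M. Pilipczuk, I. Rutter, R. Seidel, M. Sorge and J. Wulms. The influence of dimensions on the complexity of computing decision trees. arXiv:2205.07756.

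[9] M. Luby, A. Sinclair and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Information Processing Letters* 47, 1993.

[10] S. Muthukrishnan, V. Poosala and T. Suel. On rectangular partitionings in two dimensions: algorithms, complexity, and applications. ICDT 1999.

[11] S. Ordyniak and S. Szeider. Parameterized complexity of small decision tree learning. AAAI 2021.

[12] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *J. Comput. Syst. Sci.* 26, 1983.
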